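# Stopping Criteria for Value Iteration on Concurrent Stochastic Games with Mean Payoff and Total Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration (VI) is only reliable together with a stopping criterion that bounds its current error. Such criteria are available for turn-based stochastic games with the standard quantitative objectives. For general concurrent games, they cover reachability and safety.

We give stopping criteria for all finite concurrent games with mean payoff or non-negative total reward and, more generally, for all semi-algebraic Bellman operators. They use no end components and no bound on the transition probabilities. Their only additional tool is a Bellman update with one infinitely large parameter. We prove that for mean payoff, oracle access to ordinary updates alone is insufficient.

Our first algorithm leaves VI unchanged and extracts converging bounds from its iterates, with explicit rates. For total reward, it requires finite values. Our second algorithm extrapolates discounted VI and also recognizes infinite values. For each fixed game, it certifies relative precision $\varepsilon$ with $O(\log^2(1/\varepsilon))$ updates. All bounds assume exact arithmetic, and their constants depend on the game.

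**Index Terms:** Concurrent stochastic games, value iteration, mean payoff

## I. Introduction

**Concurrent stochastic games (CSG)** [5] model two opponents who act simultaneously in a probabilistic environment. They include turn-based games and Markov decision processes (MDP). The basic problem is to compute the value $V$ of an objective such as reachability, safety, total reward, or mean payoff.

**Value iteration (VI)** approaches $V$ by repeating a local update, but does not reveal how close it has come. A *stopping criterion* supplies bounds $L\le V\le U$ whose distance tends to zero, which makes VI an *anytime algorithm*.

Such criteria were found for reachability in MDP [6], [7] and in turn-based games [8]. Křetínský, Meggendorfer, and Weininger [1] then treated all four objectives in turn-based games. Grobelna, Křetínský, and Weininger [2] handled concurrency for reachability and safety. Concurrent mean payoff poses a new difficulty: the method of [1] evaluates memoryless strategies, and in a CSG all of these may be worthless [31].

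**Our contribution** extends the main result of [1] to concurrent games and adds convergence rates. To our knowledge, these are the first stopping criteria for VI on general CSG with mean payoff or total reward. We give two algorithms.

The first is *passive*: it only observes classical VI. It writes the differences between the entries of a smoothed iterate in floating-point notation, and then lets the base tend to infinity. A single *symbolic* Bellman update of the resulting curve gives a sound bound. Our main technical lemma shows that one of logarithmically many bases gives a good bound.

The second is *active*: it runs discounted VI for several horizons, extrapolates the results, and verifies the outcome symbolically.

To summarize, consider a CSG with $n$ states, in each of which some player has at most $d$ actions. The constants below depend on the game.

- **Mean payoff (Theorem 1).** With $k$ steps of VI and $O(\log^3k)$ symbolic updates, we obtain bounds at distance $O(k^{-1/(4d)^{n+1}})$. VI itself can have error $\Omega(k^{-1/(d^{n-2}-1)})$. For turn-based games, the distance is $O(1/k)$, and no MDP is solved.
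- **Reachability, safety, and finite non-negative total reward (Theorem 2).** Ordinary updates suffice to certify the true error of VI up to a constant factor, down to the requested precision.
- **Acceleration (Theorem 3).** For all four objectives, $O(\log^2(1/\varepsilon))$ updates yield $L\le V\le U\le(1+\varepsilon)L$. In particular, the values $0$ and $\infty$ are identified exactly.
- **Necessity (Proposition 1).** An algorithm that sees a CSG only through ordinary updates cannot provide converging bounds for mean payoff.

### A. Further Related Work

*Other stopping criteria* cover turn-based parity games [9] and mean-payoff games that are ergodic or have a state-independent value [10]–[12]. For robust MDP, see [13], [14].

*Polynomial-time approximation* of rational CSG with mean payoff, reachability, or parity was recently achieved by Asadi, Chatterjee, Ibsen-Jensen, and Totzke [4]. Their algorithm is a search procedure whose discount factor is fixed in advance from the encoding of the game. We do not improve its dependence on the size of the game. Section VI compares the results.

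*Our techniques* have several sources.

- Rescaling consecutive gaps by monotone factors is due to Asadi and Chatterjee [3], and was applied directly to CSG in [4]. Lemmas 2 and 3 are versions of their idea.
- Guessing a bound and then checking it is the principle of optimistic VI [15].
- Certificates in the form of vectors, half-lines, and Puiseux series go back to [16], [17], [18], and [19]. Monomial *strategies* appear in [20], [21].
- Minima over iterates are used in [12], and Lemma 5 is in the spirit of the Tauberian argument in [23].
- Preserving signs by simultaneous Diophantine approximation is the idea of Frank and Tardos [22].

What we add is the construction of infinite-horizon certificates from finitely many inexact iterates.

## II. Preliminaries

Order, minima, and products of vectors are pointwise, and a scalar added to a vector is added to every entry. We write $\|\cdot\|$ for the maximum norm and $\log$ for $\log_2$. Constants, including the thresholds in "sufficiently large", may depend on the game but not on the precision or the iteration number. The algorithms do not know them.

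### A. Stochastic Systems

A CSG has a set $S$ of $n$ states, finite non-empty action sets $A(s)$ for Maximizer and $B(s)$ for Minimizer, and successor distributions $\delta(s,a,b)$ with real probabilities. It is *turn-based* if in each state at most one player has a choice. Strategies may use memory and randomization. With $\operatorname{val}$ denoting the value of a matrix game, let

$$F(x)(s)=\operatorname{val}\Big[\sum_{s'}\delta(s,a,b)(s')\,x(s')\Big]_{a\in A(s),\,b\in B(s)} .$$

**Definition 1.** A *Bellman operator* is a monotone map $F:\mathbb R^S\to\mathbb R^S$ with $F(cx+b)=cF(x)+b$ for all scalars $c>0$ and $b$. It is *semi-algebraic* if its graph is.

Such an operator has *degree at most $d$* if for each $s$ there is a finite set $\mathcal P_s$ of non-zero polynomials of total degree at most $d$ such that every point $(x,F(x)(s))$ is a zero of one of them.

Bellman operators are non-expansive. Semi-algebraic ones have finite degree, because the graph of each coordinate has empty interior.

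The operator of a CSG is semi-algebraic of degree at most $\max_s\min(|A(s)|,|B(s)|)$. Indeed, every matrix game has a square submatrix whose cofactor sum is non-zero and whose determinant equals this sum times the value of the game [24]. Robust MDP with semi-algebraic uncertainty sets for each state-action pair are further examples.

### B. Objectives and Value Iteration

Fix rewards $r\in[0,1]^S$ and let $T(x)=r+F(x)$. Classical VI computes $x_{k+1}=T(x_k)$.

- For *reachability* and *safety*, $r=0$ and the target or unsafe states are absorbing. The vector $x_0$ is the indicator of the target states or of the safe states, respectively.
- For *total reward*, the payoff is the sum of the rewards, and $x_0=0$.
- For *mean payoff*, the payoff is the lower limit of the average rewards, and $x_0=0$. We write $v_k=x_k/k\in[0,1]^S$.

For reachability, safety, and total reward, the sequence $x_k$ is monotone and the value of a CSG is $V=\lim x_k\in[0,\infty]^S$ [16], [25]. For mean payoff, it is $V=\lim v_k$ [26]. For a general Bellman operator, we take these limits as the definition of $V$.

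For a real *horizon* $K>0$, let $w_K$ be the fixpoint of the contraction $\gamma T$, where $\gamma=K/(K+1)$. Thus

$$T(w_K)=(1+1/K)\,w_K,\qquad 0\le w_K\le K .$$

For total reward, induction gives $\gamma^kx_k\le(\gamma T)^k(0)\le x_k$. Hence $\gamma^kx_k\le w_K\le V$, and $w_K\to V$ as $K\to\infty$. For mean payoff, we use the following classical result.

**Fact 1** ([19], [27]; see also [28]). *If $F$ is semi-algebraic, there are an integer $M\ge1$ and vectors $a_j$ such that $w_K/K=\sum_{j\ge0}a_jK^{-j/M}$ for all sufficiently large $K$, and $v_k\to a_0$.*

The *dual* game has the operator $x\mapsto-F(-x)$ and rewards $1-r$. It has the same degree, iterates $k-x_k$, fixpoints $K-w_K$, and mean payoff $1-V$. So lower bounds on the mean payoff follow from upper bounds in the dual.

### C. Curves and Bounds

**Definition 2.** A *curve* is a vector $z(t)$ of Laurent polynomials in $t$. Curves and their entries are compared at all sufficiently large $t$. For semi-algebraic $F$ and curves $z,z'$, a *symbolic update* determines the eventual sign and the limit of each entry of $T(z(t))-z'(t)$. In particular, it yields

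$$\mathsf{drift}(z)=\lim_{t\to\infty}\big(T(z(t))-z(t)\big)\in[-\infty,\infty]^S .$$

These signs and limits exist by semi-algebraicity. For a CSG, a symbolic update solves the usual $n$ matrix games over the ordered field $\mathbb R(t)$, for example by the simplex method [29]. We assume exact arithmetic and measure cost in ordinary and symbolic updates.

**Lemma 1.**

*(a) If $z\in\mathbb R^S$ and $\beta\in\mathbb R$ satisfy $T(z)\le(1+1/K)z+\beta$, then $w_K\le z+K\beta$. The same holds with both inequalities reversed.*

*(b) Let $F$ be semi-algebraic. Let $z$ be a curve with an associated horizon $K(t)=\kappa t^q$, where $\kappa>0$ and $q\ge1$, and suppose that $u=\lim z(t)/K(t)$ is finite. Then the mean payoff satisfies*

$$V\le\mathsf{bound}(z):=u+\max_s\big(\mathsf{drift}(z)(s)-u(s)\big).$$

*Proof.* For (a), the vector $z'=z+K\beta$ satisfies $\gamma T(z')\le z'$. Iterating the monotone contraction $\gamma T$ gives $w_K\le z'$. The reverse case is symmetric.

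For (b), take any real $\beta$ above the maximum. For large $t$, part (a) applies to $z(t)$ and $K(t)$. Divide by $K(t)$ and use Fact 1. ∎

## III. Previous Approaches

We first explain why the approach of [1] does not extend, and then recall the tool that we take from [3], [4].

### A. Recommending Strategies

The algorithms of [1] read memoryless strategies off the iterates and rely on these becoming optimal. This already needs care in periodic MDP (see also [30]).

**Example 1.** States $a$ and $b$ form a deterministic cycle with rewards $4$ and $0$ (we omit the scaling to $[0,1]$). States $a'$ and $b'$ have reward $1$ and may either loop or move to $a$ and $b$, respectively. All mean payoffs are $2$.

On $(a,b,a',b')$, the vector $x_k-2k$ equals $(2,-2,-1,-1)$ for $k=1$. Afterwards it alternates between $(0,0,1,-2)$ and $(2,-2,0,-1)$. So for every $k\ge1$, one of the two loops is strictly preferred, and the greedy strategy is suboptimal. Thus [1, Lemma 1] needs an additional precaution against periodicity for mean payoff. △

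With concurrency, the obstacle is more fundamental.

**Example 2** (Big Match [31]). The states $s_0,s_1,\bot,\top$ have rewards $0,1,0,1$, and the last two are absorbing. In $s_0$ and $s_1$, Minimizer picks a bit $b$ while Maximizer waits or quits. Waiting leads to $s_b$. Quitting leads to $\top$ if $b=0$ and to $\bot$ otherwise. The mean payoff of $s_0$ is $1/2$, yet no memoryless strategy of Maximizer guarantees more than $0$. △

**Proposition 1.** *Suppose a deterministic algorithm knows $S$ and $r$, accesses $F$ only by evaluating it on real vectors, and outputs lower bounds on the mean payoff that are correct for all CSG. Then on the Big Match it never outputs a positive lower bound for $s_0$.*

The proof is in Appendix A.

### B. Bending Gaps

Fix an enumeration $s_1,\dots,s_n$ of the states. For $g\in\mathbb R^n$, let $X(g)(s_i)=g_1+\dots+g_i$. If the enumeration sorts a vector $x\ge0$ increasingly, then $x=X(g)$ for a unique $g\ge0$, whose entries we call the *gaps* of $x$.

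**Lemma 2.** *Let $g\ge0$, $x=X(g)$, and $y=X(cg)$, where $c_1\ge\dots\ge c_n\ge1$. For $s=s_i$:*

- *(a) $y-y(s)\le c_i\,(x-x(s))$,*
- *(b) $(T(y)-y)(s)\le c_i\,(T(x)-x)(s)$,*
- *(c) $y(s)\ge c_i\,x(s)$.*

*If instead $0<c_1\le\dots\le c_n\le1$, all three inequalities are reversed.*

*Proof.* Gaps with index above $i$ are multiplied by at most $c_i$, and the others by at least $c_i$. This gives (a) and (c). Applying $F$ to (a) yields $F(y)(s)-y(s)\le c_i(F(x)(s)-x(s))$. Adding $r(s)\le c_ir(s)$ gives (b). The reverse case is symmetric. ∎

For $0<\eta\le1$, let $\hat c_j=(1+\eta)^{n+1-j}$. For $x\ge0$ with gaps $g$, define

$$\mathsf{up}_\eta(x)=X(\hat c\,g),\qquad \mathsf{down}_\eta(x)=X(g/\hat c).$$

We call $X(\rho g)$ an *$\eta$-copy* of $x$ if $(1+\eta)^{-1/2}\le\rho_j\le(1+\eta)^{1/2}$ for all $j$.

**Lemma 3.** *Let $\bar x$ be an $\eta$-copy of $x\ge0$. Then $x^+=\mathsf{up}_\eta(\bar x)$ and $x^-=\mathsf{down}_\eta(\bar x)$ arise from $x$ as in the two cases of Lemma 2, and*

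$$x^-\le x\le x^+\le(1+\eta)^{2n}x^- .$$

*If $T(x)=(1+\lambda)x$ with $\lambda\ge0$, then $T(x^+)\le(1+\lambda)x^+$ and $T(x^-)\ge(1+\lambda)x^-$.*

*Proof.* The factors $\rho_j\hat c_j$ are non-increasing and at least $1$. The factors $\rho_j/\hat c_j$ are non-decreasing and at most $1$. Their quotients are at most $(1+\eta)^{2n}$. The last claim combines (b) and (c). ∎

## IV. Passive: Reading the Iterates

Lemma 3 needs every gap of a fixpoint up to a small *relative* error. VI only gives a small absolute error. For mean payoff, moreover, the relevant fixpoint lies at an infinite horizon. We address these two problems in turn.

### A. Which Gaps are Noise?

For $x\in\mathbb R^S$, link two of the numbers $0$ and $x(s)$, $s\in S$, if they differ by at most $\eta$. Let $[x]_\eta$ result from replacing each entry by the element of least absolute value in its connected component.

**Lemma 4.** *For every $a\in\mathbb R^S$ there are $C,\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and $C\|x-a\|\le\eta$, then $[x]_\eta$ has the same zeros and the same pairs of equal entries as $a$, and $\|[x]_\eta-a\|\le\|x-a\|$. If also $a\ge0$, then $[x]_\eta$ is an $\eta$-copy of $a$.*

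See Appendix B for the proof. This lemma suffices for the objectives other than mean payoff.

### B. What Happens at Infinity?

For mean payoff, we have to find a good curve for Lemma 1. In turn-based games, a straight line is enough. Given the iterates up to step $2K$, define

$$u=\mathsf{up}_\eta([v_K]_\eta)+\eta,\qquad h=\min_{K<i\le2K}(x_i-iu),\qquad z(t)=h+tu, \tag{1}$$

with horizon $K(t)=t$. In concurrent games, gaps may have to grow at intermediate speeds.

**Example 3** (after [33]). States $s_1,\dots,s_4$ have rewards $0,0,1,1$, and $s_1,s_4$ are absorbing. The successors of $s_2$ and $s_3$ are given by the matrices

$$\begin{pmatrix}s_2&s_3\\ s_3&s_1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}s_3&s_2\\ s_2&s_4\end{pmatrix}.$$

For $x=X(g)$ with $g_2,g_3,g_4>0$, the entries of $T(x)-x$ at $s_2$ and $s_3$ are

$$\frac{g_3^2}{g_2+2g_3}\qquad\text{and}\qquad1-\frac{g_3^2}{g_4+2g_3}.$$

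The curve with gaps $(0,t^2/2,t/2,t^2/2)$ and horizon $t^2$ certifies the bound $(0,\frac12,\frac12,1)$, which is the value. On a line with slope near this vector, either $g_3$ tends to $+\infty$ and the drift at $s_2$ is infinite, or the drift at $s_3$ is at least $1$. △

Our construction has two steps. The first removes oscillations such as those in Example 1. For an integer $\ell=\eta K$ with $1\le\ell\le K$, let

$$y=\min_{1\le i\le\ell}\big(Kv_{K+i}+(\ell-i)\eta\big). \tag{2}$$

**Lemma 5.** *We have $0\le y\le Kv_{K+\ell}\le K$. If $\|v_{K+\ell}-v_K\|\le\eta^2$, then $T(y)\le(1+1/K)y+2\eta$.*

The proof is in Appendix C.

The second step guesses the speed of each gap from its size. Sort $y$, and let $g_j$ be the maximum of its $j$-th gap and $1/K$. For an integer $q\ge1$, let $p_j$ be an integer nearest to $q\log_Kg_j$. So $p_j\in[-q,q]$ is the exponent of $g_j$ in base $K^{1/q}$. With $t^p=(t^{p_1},\dots,t^{p_n})$, define

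$$z(t)=X(\hat c\,g\,t^p),\qquad K(t)=Kt^q . \tag{3}$$

The next lemma is the core of the paper. It says that an inequality observed at one finite horizon persists along such a curve.

**Lemma 6.** *Let $F$ be semi-algebraic of degree at most $d$, and let $\theta=1/(2d(4d)^n)$. There is a constant $C$ with the following property. Suppose that $K\ge2$, that $CK^{-\theta}\le\eta\le1$, and that $y$ is any vector with*

$$0\le y\le K,\qquad T(y)\le(1+1/K)y+2\eta .$$

*Then for some $q\le(4d)^n$, the curve (3) satisfies $\mathsf{bound}(z)\le y/K+O(\eta)$.*

Intuitively, a suitable $q$ ensures that monomials of comparable size at $t=1$ grow at exactly the same speed. Moving along the curve then only suppresses terms that were negligible from the start. Cancellation among the dominant terms could spoil this, but bending leaves enough room to avoid it. The full proof is in Appendix D.

### C. Algorithm

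**Algorithm 1: VI with passive bounds**

*Input:* game, objective, initial state $s_0$, precision $\varepsilon\in(0,1]$.

1. Set $L\gets0$ and $U\gets\infty$.
2. For $K=2,4,8,\dots$:
   1. Continue classical VI up to the *checkpoint* $k=2K$.
   2. For mean payoff, consider every power of two $\eta\in[1/K,1]$.
      - Form the line (1), the vector (2), and its curves (3) for $q=1,\dots,\log K$.
      - For the line and each curve, set $U\gets\min(U,\mathsf{bound}(z))$.
      - Repeat this in the dual game, setting $L\gets\max(L,1-\mathsf{bound}(z))$.
   3. For the other objectives, consider every power of two $\eta\in[\varepsilon/k,1]$ and every $u\in\{x_k,\ \mathsf{up}_\eta([x_k]_\eta),\ \mathsf{down}_\eta([x_k]_\eta)\}$.
      - If $u\ge x_k$ and $T(u)\le u$, set $U\gets\min(U,u)$.
      - If $u\le x_k$ and $T(u)\ge u$, set $L\gets\max(L,u)$.
   4. If $U(s_0)-L(s_0)\le\varepsilon$, return $(L,U)$.

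The minima in (1) and (2) can be accumulated during the iteration with $O(n\log k)$ operations per step, so the iterates need not be stored.

### D. Correctness and Termination

We need two more estimates, proved in Appendices E and F.

**Lemma 7.** *With $F$ and $\theta$ as in Lemma 6, the mean payoff satisfies $\|v_k-V\|=O(k^{-\theta})$.*

**Lemma 8.** *For a turn-based game there are $C,\eta_0>0$ such that, for all large $K$ and $C/K\le\eta\le\eta_0$, the line (1) satisfies $\mathsf{bound}(z)\le V+O(\eta)$.*

**Theorem 1.** *Let $F$ be a semi-algebraic Bellman operator of degree at most $d$, and consider mean payoff. Algorithm 1 maintains $L\le V\le U$ and terminates. Up to step $k$, it performs $O(\log^3k)$ symbolic updates. At every sufficiently large checkpoint,*

$$\|U-L\|=O\big(k^{-1/(4d)^{n+1}}\big).$$

*For turn-based games, the lines alone give $\|U-L\|=O(1/k)$.*

*Proof.* Correctness is Lemma 1(b). There are $O(\log k)$ checkpoints, each with $O(\log^2k)$ curves. By duality, it remains to bound $U-V$.

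By Lemma 7, there is $C'>0$ such that $\|v_i-v_K\|\le C'^2K^{-\theta}$ for all $i\ge K$. Let $\eta$ be the least power of two with $\eta\ge C'K^{-\theta/2}$. For large $K$, the algorithm tries this $\eta$ and all $q\le(4d)^n$, and Lemmas 5 and 6 apply. Hence

$$U\le y/K+O(\eta)\le v_{K+\ell}+O(\eta)\le V+O(K^{-\theta/2}).$$

Since $\theta/2=1/(4d)^{n+1}$, this proves the rate and termination. For turn-based games, apply Lemma 8 with $\eta=\Theta(1/K)$. ∎

**Theorem 2.** *Let $F$ be any Bellman operator, and consider reachability, safety, or total reward with $V$ finite. Algorithm 1 maintains $L\le V\le U$ and terminates. Up to step $k$, it performs $O(\log k\cdot\log(k/\varepsilon))$ additional ordinary updates. At every sufficiently large checkpoint,*

$$\|U-L\|=O\big(\|x_k-V\|+\varepsilon/k\big).$$

*Proof.* If $x_k\le u$ and $T(u)\le u$, all later iterates stay below $u$, so $V\le u$. Lower bounds are symmetric. The number of updates is immediate.

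By continuity, $T(V)=V$. Apply Lemma 4 with $a=V$, and let $\eta$ be the least power of two with $\eta\ge\max(C\|x_k-V\|,\varepsilon/k)$. For large $k$, the vector $[x_k]_\eta$ is an $\eta$-copy of $V$.

If the iterates increase, $x_k$ is accepted as a lower bound. By Lemma 3 with $\lambda=0$, the vector $\mathsf{up}_\eta([x_k]_\eta)$ is accepted as an upper bound and is at most $(1+\eta)^{2n}V$. If the iterates decrease, $x_k$ and $\mathsf{down}_\eta([x_k]_\eta)$ are accepted in the same way. ∎

## V. Active: Extrapolating the Horizon

The passive algorithm has to wait for VI, which can be very slow. By Fact 1, however, $w_K/K$ is analytic in $K^{-1/M}$. Its behaviour at infinity is therefore determined by a fixed range of finite horizons, where discounted VI converges geometrically. We know neither $M$ nor that range, so we guess both and let Lemma 1 judge the result.

### A. Fitting a Curve

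The procedure $\mathrm{Fit}(q,\tau,N)$ takes positive integers. It uses $K(t)=(\tau t)^q$, $H=(2\tau)^q$, and $\eta=2^{-N}$.

1. For $i=0,\dots,N$, let $\xi_i=(1+i/N)/2$ and $K_i=K(1/\xi_i)\le H$. Starting from $0$, apply $\frac{K_i}{K_i+1}T$ exactly $7NH$ times. Divide the result by $K_i$ to obtain $\tilde v_i$.
2. Let $\sum_j\tilde b_j\xi^j$ be the vector polynomial of degree at most $N$ with value $\tilde v_i$ at $\xi_i$. Set
$$\bar w(t)=K(t)\sum_{j=0}^{\tau}[\tilde b_j]_\eta\,t^{-j}.$$
3. Reject unless $\bar w\ge0$. Otherwise form the curves $z^+=\mathsf{up}_\eta(\bar w)$ and $z^-=\mathsf{down}_\eta(\bar w)$, sorting the entries by their order at large $t$.
4. Accept if two symbolic updates confirm that, for all large $t$,
$$T(z^+)\le(1+1/K(t))\,z^+\quad\text{and}\quad T(z^-)\ge(1+1/K(t))\,z^- .$$

**Lemma 9.** *If $F$ is semi-algebraic, there are $q$ and a power of two $\tau$ such that $\mathrm{Fit}(q,\tau,N)$ accepts for all sufficiently large $N$.*

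The proof is in Appendix G.

### B. Algorithm

**Algorithm 2: Discounted VI with verified extrapolation**

*Input:* game, objective (total reward or mean payoff), precision $\varepsilon>0$.

1. Set $L\gets0$ and $U\gets\infty$.
2. For $R=2,4,8,\dots$:
   1. For all $q\ge1$ and $\tau\in\{1,2,4,\dots\}$ with $H=(2\tau)^q\le R$, call $\mathrm{Fit}(q,\tau,R/H)$.
   2. For each accepting call, let $u^\pm=\lim z^\pm(t)$ for total reward, and $u^\pm=\lim z^\pm(t)/K(t)$ for mean payoff. Set $L\gets\max(L,u^-)$ and $U\gets\min(U,u^+)$.
   3. If $U\le(1+\varepsilon)L$ in $[0,\infty]^S$, return $(L,U)$.

In a CSG, reachability and safety are mean-payoff objectives with reward $1$ on the target or safe states. So they are covered as well.

**Theorem 3.** *Let $F$ be a semi-algebraic Bellman operator, and consider mean payoff or total reward, where infinite values are allowed. Algorithm 2 maintains $L\le V\le U$ and terminates with $U\le(1+\varepsilon)L$. For a fixed game and $\varepsilon\to0$, it uses $O(\log^2(1/\varepsilon))$ ordinary updates and $O((\log\log(1/\varepsilon))^3)$ symbolic updates.*

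*Proof.* For an accepting call, Lemma 1(a) gives $z^-(t)\le w_{K(t)}\le z^+(t)$ for large $t$. Taking limits proves correctness. By construction, such a call also satisfies $u^+\le(1+2^{-N})^{2n}u^-$.

Fix $q$ and $\tau$ from Lemma 9. Their $H$ is a constant and $N=R/H$. So the algorithm stops in a round with $R=O(\log(1/\varepsilon))$.

One call performs $7N(N+1)H\le14R^2/H$ ordinary updates. Moreover,

$$\sum_{q,\tau}\frac1H\le\sum_{i\ge1}\frac1{2^i-1}<2 .$$

Thus round $R$ uses at most $28R^2$ ordinary updates, and at most $2\log^2R$ symbolic ones. Summing over the rounds gives the claim. ∎

## VI. Discussion

### A. Relationship to Classical VI

The exponent in Theorem 1 is exponentially small in $n$, and so is that of VI in the worst case. We recall the calculation for the generalized Purgatory [32], with $d\ge2$ and $N\ge1$.

In each of the states $1,\dots,N$, both players pick one of $d$ numbers. A match advances to the next state, and $N+1$ is the target. Otherwise, the play returns to state $1$ if Maximizer's number is smaller, and moves to a sink if it is larger. The states $1,\dots,N$ have value $1$.

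The reachability iterates $x_k(i)$ are non-decreasing in $k$ and in $i$. For $k\ge N$, let $b_k=x_k(1)>0$ and $\rho_i=1-b_k/x_k(i)$. The matrix game in state $i$ is equalized by geometric weights with ratio $\rho_{i+1}$, which gives

$$x_{k+1}(i)=b_k/(1-\rho_{i+1}^d).$$

Since $x_k(i)\le x_{k+1}(i)$, we get $\rho_i\le\rho_{i+1}^d$. Therefore $b_{k+1}-b_k\le\rho_2^d\le(1-b_k)^{d^N}$. With $n=N+2$, the error is $\Omega(k^{-1/(d^{n-2}-1)})$. This carries over to the mean-payoff version, where $v_k(1)\le b_k$.

For turn-based games, the order $1/k$ matches the worst case of VI. It is attained by a state with reward $1$ that leads to a sink with reward $0$.

### B. Relationship to [1] and [2]

Both works repair their bounds inside end components, whereas our algorithms access the game only through updates. The lower bounds in [2] are the classical iterates. On the games above, that algorithm therefore needs $\Omega(\varepsilon^{-(d^{n-2}-1)})$ iterations. On each of these games, Algorithm 2 needs $O(\log^2(1/\varepsilon))$ updates.

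### C. Relationship to [3] and [4]

These works bend the exact discounted values to show that short certificates exist. They pass from discounted to undiscounted values through an a priori bound that depends on the rational encoding of the game. We compute certificates from iterates, and they hold for all large horizons at once. This is why we can treat arbitrary real probabilities, semi-algebraic operators, total reward, and relative precision.

In exchange, we obtain no polynomial bound in the size of the game. Our constants can be very large, and we count updates rather than bit operations.

## VII. Conclusion

We have extended stopping criteria for VI from turn-based to concurrent games with mean payoff and non-negative total reward. The classical iterates contain enough information to certify the mean payoff, provided that candidate bounds can be tested at an infinite horizon. The same test makes extrapolation safe, which gives a polylogarithmic dependence on the precision for each fixed game.

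Natural next steps are an experimental evaluation, an analysis under rounding errors, and a similar criterion for concurrent parity games.

## Appendix: Proofs

### A. Proof of Proposition 1

When the algorithm outputs a bound, it has queried finitely many vectors. Choose a finite non-empty set $A$ of mixed actions of Maximizer that contains an optimal one for each query.

Define a new CSG on the same states. In $s_0$ and $s_1$, Maximizer picks $\alpha\in A$, and Minimizer picks a function $\beta:A\to\{0,1\}$. The transition is that of $(\alpha,\beta(\alpha))$ in the Big Match.

In each new matrix game, some column attains the minimum in all rows at once. So the value is the best guarantee of an element of $A$ in the original matrix game. The two operators therefore agree on all queries, and the algorithm outputs the same bound for the new game.

In the new game, let Minimizer choose $\beta(\alpha)=1$ exactly if $\alpha$ quits with positive probability. Then $\top$ is never reached. Since $A$ is finite, every step that can lead to $s_1$ leads to $\bot$ with probability bounded away from zero. Almost surely, reward $1$ is collected only finitely often. So the value of $s_0$ is $0$, and the bound cannot be positive. ∎

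### B. Proof of Lemma 4

Let $\Delta$ be the least positive distance among $0$ and the entries of $a$, or $\Delta=1$ if $a=0$. Set $C=\max(2,8/\Delta)$, $\eta_0=\min(1,\Delta/3)$, and $e=\|x-a\|$.

Among $0$ and the entries of $x$, two numbers that approximate the same value differ by at most $2e\le\eta$. Any other two differ by at least $\Delta-2e>\eta$. So the components are exactly the classes of equal values, and the class of $0$ is represented by $0$. Each representative is within $e$ of the value of its class.

Now let $a\ge0$. Its zero gaps remain zero, and each positive gap has relative error at most $2e/\Delta\le\eta/4$. For $\eta\le1$, we have $(1+\eta)^{-1/2}\le1-\eta/4$ and $1+\eta/4\le(1+\eta)^{1/2}$. Hence $[x]_\eta$ is an $\eta$-copy. ∎

### C. Proof of Lemma 5

Let $y_i=Kv_{K+i}+(\ell-i)\eta$ for $0\le i\le\ell$. The first claim follows from $0\le y\le y_\ell$.

The hypothesis gives $y_\ell\le Kv_K+K\eta^2=y_0$, so $y\le y_i$ also holds for $i=0$. For $0\le i<\ell$ and $j=K+i$, homogeneity yields

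$$T(Kv_j)=r+\frac Kj(x_{j+1}-r)=\frac ij\,r+\frac{K(j+1)}j\,v_{j+1}\le\eta+(K+1)v_{j+1}.$$

Therefore

$$T(y)\le T(y_i)\le(K+1)v_{j+1}+(\ell-i-1)\eta+2\eta\le(1+1/K)\,y_{i+1}+2\eta .$$

Taking the minimum over $i$ proves the claim. ∎

### D. Proof of Lemma 6

We first show that cancellation can be avoided. For a polynomial $Q$, let $\|Q\|$ be the largest absolute value of a coefficient.

**Lemma 10.** *For all $d,m,N,R$ there is $\kappa>0$ with the following property. Let $Q_1,\dots,Q_m$ be non-zero polynomials in $N$ variables of degree at most $d$. Every axis-parallel cube of side $\rho\in(0,1]$ in $[-R,R]^N$ contains a point at which $|Q_l|\ge\kappa\rho^d\|Q_l\|$ for all $l$.*

*Proof.* The quantity $\max_{\xi\in[0,1]^N}\min_l|Q_l(\xi)|$ is continuous in the coefficients. It is positive, since the product of the $Q_l$ does not vanish on the whole unit cube. By compactness, it has a positive minimum over all tuples with $\|Q_l\|=1$. This settles the unit cube.

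For a cube with lowest corner $a$, apply this to $Q_l(a+\rho\xi)$. Translation by $a\in[-R,R]^N$ is an invertible linear map on the polynomials of degree at most $d$, with a uniformly bounded inverse. Scaling the variables by $\rho$ multiplies each coefficient by at least $\rho^d$. ∎

We now prove Lemma 6. There are finitely many states and enumerations, so all constants can be chosen uniformly over them. We take $C\ge1$, so that $\eta\ge K^{-\theta}\ge1/K$.

**Choice of $q$.** By Dirichlet's theorem on simultaneous approximation, there is $1\le q\le(4d)^n$ such that the nearest integers $p_j$ satisfy

$$|q\log_Kg_j-p_j|\le\frac1{4d}\qquad\text{for all }j .$$

Note that $1/(2q)\ge d\theta$. Let $\alpha,\alpha'\in\mathbb N^n$ have entry sums at most $d$. If $\alpha\cdot p<\alpha'\cdot p$, then $q(\alpha'-\alpha)\cdot\log_Kg\ge1-2d/(4d)=1/2$. Writing $g^\alpha=\prod_jg_j^{\alpha_j}$, we obtain

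$$\alpha\cdot p<\alpha'\cdot p\quad\Longrightarrow\quad g^\alpha\le K^{-d\theta}g^{\alpha'}. \tag{4}$$

**The inequality at $t=1$.** Fix a state $s=s_i$, and let $f(h)=(T(X(h))-X(h))(s)$ for $h\in\mathbb R^n$. Since $y\le X(g)\le y+n/K$, the hypothesis gives

$$f(g)\le b:=y(s)/K+(n+2)\eta,\qquad\text{where }0<b\le n+3 .$$

Consider the box of all $(c,\zeta)\in\mathbb R^{n+1}$ with

$$(1+\eta)^{(n-j)/2}\le c_j\le(1+\eta)^{(n+1-j)/2},\qquad \eta\le\zeta-(1+\eta)^nb\le2\eta .$$

It contains a cube of side $\eta/4$ and lies in a region bounded in terms of $n$. Throughout the box, both $c$ and $\hat c/c$ are non-increasing, with entries in $[1,(1+\eta)^n]$. By Lemma 2(b),

$$f(cg)\le c_ib<\zeta . \tag{5}$$

**Avoiding cancellation.** The substitution $(h,\zeta)\mapsto(X(h),\ \zeta-r(s)+X(h)(s))$ is affine and invertible. It turns $\mathcal P_s$ into a finite set $\mathcal Q$ of non-zero polynomials of degree at most $d$. Every point $(h,f(h))$ is a zero of some $Q\in\mathcal Q$.

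For $Q\in\mathcal Q$, let $E_Q$ be the set of exponent vectors of $h$ that occur in $Q$. Let $G_Q=\max_{\alpha\in E_Q}g^\alpha$. As a polynomial in $(c,\zeta)$, the expression $Q(cg,\zeta)$ has norm at least a positive constant times $G_Q$. By Lemma 10, there are a constant $\kappa>0$ and a point $(c,\zeta)$ of the box with

$$|Q(cg,\zeta)|\ge\kappa\,\eta^d\,G_Q\qquad\text{for all }Q\in\mathcal Q . \tag{6}$$

We fix this point.

**Moving to infinity.** Let $Q\in\mathcal Q$, $\mu=\max_{\alpha\in E_Q}\alpha\cdot p$, and $t\ge1$. We compare $t^{-\mu}Q(cgt^p,\zeta)$ with $Q(cg,\zeta)$ term by term.

Terms with $\alpha\cdot p=\mu$ agree. Every other term is multiplied by a factor in $(0,1]$, and it has $g^\alpha\le K^{-d\theta}G_Q$ by (4). As $c$ and $\zeta$ are bounded, there is a constant $C_1$ with

$$\big|t^{-\mu}Q(cgt^p,\zeta)-Q(cg,\zeta)\big|\le C_1K^{-d\theta}G_Q .$$

Neither $\kappa$ nor $C_1$ depends on $C$, so we may choose $C$ with $\kappa C^d>C_1$. Then (6) and $\eta\ge CK^{-\theta}$ imply $Q(cgt^p,\zeta)\ne0$ for all $Q\in\mathcal Q$ and $t\ge1$.

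Consequently, $f(cgt^p)\neq\zeta$ for all $t\ge1$. By (5) and continuity, $f(cgt^p)<\zeta$ for all $t\ge1$. We apply Lemma 2(b) again, now with the factors $\hat c/c$:

$$f(\hat cgt^p)\le(1+\eta)^n\zeta\le y(s)/K+O(\eta).$$

The auxiliary point $(c,\zeta)$ depends on $s$, but the curve $z=X(\hat cgt^p)$ does not. Hence

$$\mathsf{drift}(z)\le y/K+O(\eta). \tag{7}$$

**The slope.** The vector $u=\lim z(t)/K(t)$ has $j$-th gap $\hat c_jg_j/K$ if $p_j=q$, and $0$ otherwise. If $p_j<q$, then $q\log_Kg_j\le q-1/2$, so $g_j/K\le K^{-1/(2q)}\le\eta$. Since $\hat c_j=1+O(\eta)$ and $g_j\le K$, we obtain $\|u-y/K\|=O(\eta)$. Together with (7), this gives $\mathsf{bound}(z)\le y/K+O(\eta)$. ∎

### E. Proof of Lemma 7

For large $K$, apply Lemma 6 with $y=w_K$ and $\eta=CK^{-\theta}$. Lemma 1(b) gives $V\le w_K/K+O(K^{-\theta})$, and the dual game gives the opposite estimate.

So in Fact 1, $a_j=0$ whenever $0<j/M<\theta$. Termwise differentiation shows that $w_K/K$ has derivative $O(K^{-1-\theta})$.

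We conclude as in [27]. Since $T$ is non-expansive and $T(w_k)=(k+1)w_k/k$,

$$\|x_{k+1}-w_{k+1}\|\le\|x_k-w_k\|+(k+1)\Big\|\frac{w_k}k-\frac{w_{k+1}}{k+1}\Big\|\le\|x_k-w_k\|+O(k^{-\theta}).$$

As $\theta<1$, summation gives $\|x_k-w_k\|=O(k^{1-\theta})$. Dividing by $k$ proves the claim. ∎

### F. Proof of Lemma 8

A non-expansive piecewise affine map has an invariant half-line [17]. Thus there are vectors $h^*,u^*$ with $T(h^*+tu^*)=h^*+(t+1)u^*$ for all $t\ge0$. By non-expansiveness, $\|x_i-iu^*\|\le B:=2\|h^*\|$ for all $i$. In particular, $u^*=V$. Dividing $x_{i+1}=r+F(x_i)$ by $i$ and taking limits gives $F(V)=V$.

For large $i$ and every $\sigma\ge0$, the vector $x_i+\sigma V$ is within $B$ of $(i+\sigma)V$. So all actions that are optimal for it are optimal for $V$. In a state $s$, such actions have expected successor value $V(s)$. Hence

$$T(x_i+\sigma V)=x_{i+1}+\sigma V. \tag{8}$$

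Choose $C\ge2B$ and $\eta_0$ such that Lemma 4 makes $[v_K]_\eta$ an $\eta$-copy of $V$. By Lemma 3,

$$V+\eta\le u\le V+O(\eta).$$

Moreover, by Lemma 2(a), each state $s$ has a scalar $c>0$ with $u\le cV+(u(s)-cV(s))$. With (8), this gives $T(x_i+\sigma u)(s)\le x_{i+1}(s)+\sigma u(s)$. So for large $K$,

$$T(x_i+\sigma u)\le x_{i+1}+\sigma u\qquad\text{for all }i\ge K,\ \sigma\ge0 .$$

Next, $x_{2K}-x_K\le KV+2B\le Ku$. Thus $h\le x_i-iu$ also holds for $i=K$. For $t\ge2K$ and $K\le i<2K$, we conclude

$$T(h+tu)\le T(x_i+(t-i)u)\le x_{i+1}-(i+1)u+(t+1)u .$$

Taking the minimum over $i$ gives $T(z(t))\le z(t)+u$. Therefore $\mathsf{bound}(z)\le u\le V+O(\eta)$. ∎

### G. Proof of Lemma 9

**Parameters.** Take $q=M$ from Fact 1. Since the series converges, $\|a_j\|\le D\varrho^j$ for some $D,\varrho>0$. Choose a power of two $\tau\ge\max(1,2^7\varrho)$ so large that:

- the expansion is valid for all $K\ge\tau^M$, and
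- every entry of the series, and every difference of two entries, either vanishes identically or has a non-zero coefficient of index at most $\tau$.

With $b_j=a_j\tau^{-j}$, we have

$$w_{K(t)}=K(t)\sum_{j\ge0}b_jt^{-j}\quad\text{for }t\ge1,\qquad\|b_j\|\le D\,2^{-7j}.$$

**Interpolation.** By contraction,

$$\|\tilde v_i-w_{K_i}/K_i\|\le(1+1/H)^{-7NH}\le2^{-7N}.$$

So $\tilde v_i$ is within $(D+1)2^{-7N}$ of $\sum_{j\le N}b_j\xi_i^j$.

The coefficients of the $i$-th Lagrange basis polynomial have absolute sum at most $2^N(2N)^N/(i!\,(N-i)!)$. Summing over $i$ gives $(8N)^N/N!\le(8e)^N\le2^{5N}$. Therefore

$$\|\tilde b_j-b_j\|\le(D+1)\,4^{-N}\qquad\text{for }j\le N .$$

For large $N$, Lemma 4 thus applies with $\eta=2^{-N}$ to each of the fixed vectors $b_0,\dots,b_\tau$. Each $[\tilde b_j]_\eta$ with $j\le\tau$ has the same zeros and equal entries as $b_j$, and is within $O(4^{-N})$ of it.

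**Gaps.** Sort the states by the order of $w_{K(t)}$ at large $t$. If a gap of $w_{K(t)}$ vanishes identically, so does the corresponding gap of $\bar w(t)$. Otherwise, by the choice of $\tau$, the two gaps have the same leading exponent, and the ratio of their leading coefficients is $1+O(4^{-N})$.

For large $N$, this ratio lies strictly between $(1+\eta)^{-1/2}$ and $(1+\eta)^{1/2}$. Hence $\bar w(t)$ is an $\eta$-copy of $w_{K(t)}$ for all large $t$, and in particular it is non-negative. Lemma 3 with $\lambda=1/K(t)$ shows that both tests succeed. ∎
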